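# How Wide Must the Tube Be? Overfitting Thresholds for ϵ-Support Vector Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which tube widths ϵ protect ϵ-support vector regression from overfitting when the regularization parameter $C$ may be arbitrarily large. We consider $l$ random inputs in a cube of fixed dimension $d$, a fixed kernel, a regression function in its Hilbert space, and Gaussian noise of level $\sigma$. We take $C\ge\sigma l$ and measure errors away from the boundary.

For the RBF kernel, let $\epsilon^2=(2\theta+o(1))\sigma^2\log l$ with $\theta<1$, and let $\log C=l^{\tau/d+o(1)}$. The fit is consistent if $\theta+\tau<1$ and inconsistent if $\theta+\tau>1$. Thus a wider tube makes overfitting begin at a smaller $C$. Protection for all $C$ is reached only at $\epsilon\sim\sigma\sqrt{2\log l}$, which is asymptotically the largest useful width.

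Matérn kernels behave in the opposite way. In the same range of ϵ, the pointwise error, maximized over $C$, is of order $\sigma^2/(\sigma+\epsilon)$ in probability. It vanishes if and only if $\epsilon/\sigma\to\infty$.

## 1 Introduction

Let $(x_1,y_1),\ldots,(x_l,y_l)$ be training data in $R^d\times R$, and let $K$ be a kernel with reproducing kernel Hilbert space $H$. In ϵ-support vector regression (ϵ-SVR) (Vapnik 1998), the approximating function is $f=w+b$, where $w\in H$ and $b\in R$ solve

$$(P_\epsilon)\qquad \min\ \frac12\|w\|^2+\frac Cl\sum_{i=1}^l\psi(y_i-w(x_i)-b),\qquad \psi(t)=(|t|-\epsilon)_+ .$$

We allow $C=\infty$, meaning that $\|w\|$ is minimized with all points inside the tube. For the kernels below, every sufficiently large finite $C$ gives this solution too.

Chang and Lin (2002) asked for the useful range of ϵ. They proved that $w=0$ once $\epsilon\ge(\max y_i-\min y_i)/2$. They expected small ϵ to cause overfitting, and left open both an effective lower bound on ϵ and the relation between $C$ and ϵ. We make the first question precise as follows: how large must ϵ be so that increasing $C$ cannot cause overfitting? Under Gaussian noise (Assumption 1 below), the answer depends strongly on the kernel.

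For the RBF kernel, suppose the limits

$$\theta=\lim\frac{\epsilon^2}{2\sigma^2\log l}\in[0,1),\qquad \tau=\lim\frac{d\log\log C}{\log l}\in[0,\infty]\tag{1.1}$$

exist. Theorem 1 shows that the line $\theta+\tau=1$ separates consistency from overfitting. In particular, there are values of $C$ at which $\epsilon=0$ is consistent while a wide tube has diverging error. The width $\sigma\sqrt{2\log l}$ works for all $C\ge\sigma l$ (Theorem 2). Since $(\max y_i-\min y_i)/2\sim\sigma\sqrt{2\log l}$, the lower bound on ϵ asymptotically meets the upper bound of Chang and Lin.

The reason is that two nearby points with large noise of opposite signs force an RBF fit to have many more support vectors than there are outliers. The additional support vectors are ordinary points. They can reach the edge of the tube only where the fit is wrong by a fixed fraction of ϵ. For Matérn kernels, including the Laplace kernel, such a pair has only a local effect, and even a slowly diverging $\epsilon/\sigma$ prevents overfitting (Theorem 3).

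Earlier analyses of ϵ choose it proportional to $\sigma$ for statistical efficiency (Smola et al. 1998; Kwok and Tsang 2003), count support vectors under suitable regularization (Steinwart and Christmann 2009), or use replica calculations (Canatar and Chung 2024). Closest to our question is the work on kernel interpolation, the case $\epsilon=0$, $C=\infty$. Its inconsistency in fixed dimension was proved for Laplace and Sobolev kernels (Rakhlin and Zhai 2019; Buchholz 2022) and for periodic kernels on grids (Beaglehole et al. 2022). Haas et al. (2023) extended the Sobolev results to norm-bounded estimators with training error below the noise level. Mallinar et al. (2022) predicted from a spectral approximation that RBF interpolation overfits more severely than Laplace interpolation. We know of no earlier threshold in ϵ for either family.

Section 2 fixes notation. Section 3 develops polynomial estimates, which Section 4 applies to the RBF kernel. Section 5 treats Matérn kernels.

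## 2 Notation and Optimality Conditions

Let $\Omega=[-1,1]^d$ and $\Omega_\rho=[-1+\rho,1-\rho]^d$.

**Assumption 1** *The $x_i$ are independent, with a common density on $\Omega$ that is bounded above and away from zero. The targets are $y_i=f_0(x_i)+\sigma z_i$, with independent standard normal $z_i$ that are independent of the inputs. The dimension, density, kernel, $\sigma>0$ and $f_0\in H$ are fixed. The parameters $\epsilon\ge0$ and $C\in[\sigma l,\infty]$ are nonrandom and may depend on $l$.*

After dividing the targets, ϵ and $C$ by $\sigma$, we may take $\sigma=1$ in all lemmas and proofs. Write

$$L=\log l,\qquad a=1+\epsilon,\qquad \Delta=f-f_0 .$$

"With high probability" (w.h.p.) means with probability tending to one. We always assume that $l$ is large and that $\max|z_i|\le2\sqrt L$, which holds w.h.p. The letters $B$ and $c$ denote positive constants that may change from line to line. They may depend on fixed quantities, but not on $l$.

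Let $\bar\Phi$ be the standard normal upper tail. Its hazard rate $-(\log\bar\Phi)'(t)$ is increasing, and is comparable to $1+t$ for $t\ge0$.

Our kernels are strictly positive definite, so $w=\sum\beta_iK(x_i,\cdot)$ with unique coefficients. They satisfy $\sum\beta_i=0$ and $|\beta_i|\le C/l$. For any optimal $b$, the Karush-Kuhn-Tucker conditions give

$$\begin{aligned}\beta_i\ne0&\ \Rightarrow\ \operatorname{sign}(\beta_i)(z_i-\Delta(x_i))\ge\epsilon,\\ |z_i-\Delta(x_i)|>\epsilon&\ \Rightarrow\ \beta_i=(C/l)\operatorname{sign}(z_i-\Delta(x_i)).\end{aligned}\tag{2.1}$$

In particular,

$$\beta_i\Delta(x_i)\le|\beta_i|(|z_i|-\epsilon).\tag{2.2}$$

Let $N$ be the number of support vectors, that is, of nonzero $\beta_i$. A support vector is *bounded* if $|\beta_i|=C/l$ and *free* otherwise. Free support vectors lie on the edge of the tube.

Comparing the solution with $f_0$ gives, for finite $C$,

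$$\frac12\|w\|^2+\frac Cl\sum\psi(z_i-\Delta(x_i))\le\frac12\|f_0\|^2+\frac Cl\sum\psi(z_i).\tag{2.3}$$

Similarly, if the tube around some $g\in H$ contains all the data, then $\|w\|\le\|g\|$ for every $C$.

## 3 The RBF Kernel and Polynomials

In Sections 3 and 4, $K(x,x')=e^{-\gamma\|x-x'\|^2}$. Let $\mathcal P_n$ be the polynomials of total degree at most $n$. We use the Remez inequality (Brudnyi and Ganzburg 1973): for $p\in\mathcal P_n$, a cube $Q$ and a measurable $E\subset Q$,

$$\sup_Q|p|\le(4d|Q|/|E|)^n\sup_E|p|.\tag{3.1}$$

We also use the inequalities of Chebyshev, Bernstein and Markov (Borwein and Erdélyi 1995). If a univariate $p$ of degree at most $n$ is bounded by one on $[-1,1]$, then $|p|\le4^n$ on $[-2,2]$, and for complex $\zeta$ and $|t|<1$,

$$|p(\zeta)|\le e^{n|\zeta|},\qquad |p'(t)|\le\frac n{\sqrt{1-t^2}},\qquad |p^{(j)}(t)|\le\frac{n^{2j}}{j!}.\tag{3.2}$$

The first lemma is a version of the familiar link between smooth kernels and polynomials; compare Belkin (2018).

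**Lemma 1**

1. *If $p\in\mathcal P_n$ and $n\ge1$, then $\|pe^{-\gamma\|x\|^2}\|\le(Bn)^{Bn}\sup_\Omega|p|$.*
2. *For each $\kappa>0$ there is $B_\kappa$ with the following property. If $m\ge l^\kappa$, $\|w\|\le e^{mL}$ and $n\ge B_\kappa m$, then $\sup_\Omega|\Delta-p|\le e^{-n}$ for some $p\in\mathcal P_n$.*

**Proof.** The functions $((2\gamma)^{|\alpha|}/\alpha!)^{1/2}x^\alpha e^{-\gamma\|x\|^2}$ form an orthonormal basis of $H$ (Steinwart et al. 2006). By (3.2) and Cauchy's estimate, the coefficients of $p$ are at most $e^{dn}\sup_\Omega|p|$. This proves part 1.

Differentiating the reproducing formula bounds every $j$th directional derivative of $v\in H$ by $\|v\|(4\gamma)^{j/2}\sqrt{j!}$. The degree-$n$ Taylor polynomial of $\Delta$ therefore has error at most $\|w-f_0\|(B/n)^{n/2}$ on $\Omega$. As $\log n\ge\kappa L$, part 2 follows. □

The next estimate holds for all subsets of the sample at once, so it applies to the set of support vectors.

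**Lemma 2** *W.h.p., every $S\subset\{1,\ldots,l\}$ and every $v=\sum_{i\in S}c_iK(x_i,\cdot)$ satisfy $\max|c_i|\le\|v\|\exp(B|S|^{1/d}L)$. Consequently,*

$$\|w\|+\max_i|\beta_i|\le\exp(BN^{1/d}L).\tag{3.3}$$

**Proof.** Fix $i$ and a set $T$ of $k\ge1$ other indices. Put $n=\lceil dk^{1/d}\rceil$. The space $V=\{p\in\mathcal P_n:p(x_i)=0\}$ has dimension at least $k$. Give it the inner product of the uniform distribution on $\Omega$, and let $\phi(x)\in V$ represent evaluation at $x$. Expansion in Legendre polynomials gives $\|\phi(x)\|\le(n+1)^d\le l^n$.

Reveal the points of $T$ in order. Call $x_j$ *good* if $\phi(x_j)$ has distance at least $l^{-7n}$ from the span of the earlier good vectors. Some unit vector $p\in V$ is orthogonal to that span, and the distance is at least $|p(x_j)|$. Since $\sup_\Omega|p|\ge1$, (3.1) bounds the conditional probability that $x_j$ is not good by $Bl^{-7}$. Hence, except with probability

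$$\sum_{k\ge1}l^{k+1}2^k(Bl^{-7})^{k/2}=o(1),$$

every pair $(i,T)$ has $k'\ge k/2$ good points.

The good vectors span a parallelepiped of volume at least $l^{-7nk'}$. Repeatedly delete a vector that is within $l^{-16n}$ of the span of the other remaining vectors. Each deletion multiplies the volume by at least $l^{16n}$, and the volume never exceeds $l^{nk'}$. So at least $k'/2\ge k/4$ vectors remain, and their dual basis consists of polynomials $p_j\in V$ of norm at most $l^{16n}$. The polynomial $1-\sum p_j$ equals one at $x_i$, vanishes on at least a quarter of $T$, and is bounded by $l^{19n}$ on $\Omega$.

Start with $T=S\setminus\{i\}$, repeat on the points that are left, and multiply the polynomials. The sizes of the sets decrease geometrically, so the total degree is at most $B|S|^{1/d}$. Multiply the product by $e^{-\gamma(\|x\|^2-\|x_i\|^2)}$. By Lemma 1 the resulting function has norm at most $\exp(B|S|^{1/d}L)$, and its inner product with $v$ is $c_i$.

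Finally, (2.1) gives $\|w\|^2=\sum\beta_if(x_i)\le\sum\beta_iy_i\le l^2\max|\beta_i|$. Together with the first assertion, this gives (3.3). □

The proof of the next lemma combines Taylor and Remez estimates, as in (Kovrijkine 2001).

**Lemma 3** *For $\rho,\kappa>0$ there is $c>0$ such that, w.h.p., all $p\in\mathcal P_n$ with $1\le n\le cl^{1/d}$ satisfy $\sup_{\Omega_\rho}|p|\le l^\kappa\max_i|p(x_i)|$.*

**Proof.** Let $k=\lfloor c_1L^{1/d}\rfloor$ with $c_1\le1$. The sets $\{|P|>t\}$, $P\in\mathcal P_k$, have VC dimension $O(L)$. Divide $\Omega$ into equal cubes whose volume is a sufficiently large constant multiple of $L/l$. By the net theorem (Blumer et al. 1989), w.h.p. the sample meets every such set that has conditional probability at least $1/2$ in one of the cubes. By (3.1), every cube $Q$ then satisfies

$$\sup_Q|P|\le B_1^k\max_{x_i\in Q}|P(x_i)|,\qquad P\in\mathcal P_k,\tag{3.4}$$

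where $B_1$ does not depend on $c_1$. Choose $c_1$ so that $2B_1^k\le l^\kappa$.

Fix $x_0\in\Omega_\rho$. Put $g=p\cdot(1-\|x-x_0\|^2/\rho^2)^n$, and let $G$ be the maximum of $|g|$ on the ball of radius $\rho$ about $x_0$. We have $|p|\le(4/3)^nG$ on the ball of half this radius, and hence $|p|\le(16/3)^nG$ on the whole ball. The maximum is therefore attained at a point $x^*$ with $\|x^*-x_0\|<0.91\rho$.

By (3.2), $|g(x^*+\zeta u)|\le Ge^{34n|\zeta|/\rho}$ for real unit vectors $u$ and complex $\zeta$. The $j$th Taylor coefficient in $\zeta$ is thus at most $G(34en/(\rho j))^j$. The cube $Q$ containing $x^*$ has diameter $O((L/l)^{1/d})$. So, if $c$ is small, the degree-$k$ Taylor polynomial of $g$ at $x^*$ is within $GB_1^{-k}/2$ of $g$ on $Q$. As $|g|\le|p|$ on $Q$, (3.4) gives $G\le B_1^k\max|p(x_i)|+G/2$. Since $|p(x_0)|\le G$, the lemma follows. □

For $0<\rho\le1/4$, divide $\Omega_{2\rho}$ into $n^d$ equal *cells* $Q$ with centers $x_Q$. For $p\in\mathcal P_n$, let

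$$A_Q=\max\{|p(\zeta)|:\zeta\in\mathbb C^d,\ \|\zeta-x_Q\|_\infty\le2/n\}.$$

The following inequality is of Plancherel-Pólya type.

**Lemma 4** *For fixed $\rho$ and $q>0$, and all large $n$, we have $\sum_QA_Q^q\le Bn^d\int_{\Omega_\rho}|p|^q$.*

**Proof.** Put $k=\lceil1/q\rceil$ and

$$T(\varphi)=p\big((1-\rho)\cos\varphi_1,\ldots,(1-\rho)\cos\varphi_d\big)\prod_j\sin^k\varphi_j .$$

The integral of $|T|^q$ over a period is at most $B\int_{\Omega_\rho}|p|^q$. The integral means of a polynomial over circles increase with the radius. Applied in each variable, this gives

$$\int|T(\varphi+i\varphi')|^q\,d\varphi\le e^{q(n+k)\|\varphi'\|_1}\int|T(\varphi)|^q\,d\varphi .$$

In the variable $\varphi$, the set defining $A_Q$ lies in a polydisc of radius $B/n$, on which the sines are bounded away from zero. The centers are real and $c/n$-separated. By subharmonicity, $A_Q^q$ is at most $Bn^{2d}$ times the integral of $|T|^q$ over the doubled polydisc. These polydiscs have bounded overlap and lie in $\|\varphi'\|_\infty\le2B/n$. Summing over $Q$ proves the lemma. □

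**Lemma 5** *Fix at most $l^2$ nonrandom linear spaces of functions. W.h.p., whenever $h$ belongs to one of them, of dimension $D\ge1$, fewer than $2D$ indices satisfy $\big||z_i-h(x_i)|-\epsilon\big|\le l^{-10}$.*

**Proof.** Condition on the inputs, and fix $2D$ indices and a sign for each. The Gaussian vector $(z_i\pm\epsilon)$ would have to be within $l^{-9}$ of a fixed subspace of codimension at least $D$. This has probability at most $l^{-9D}$, and each space allows at most $(2l)^{2D}$ choices. □

## 4 The Relation Between C and ϵ for the RBF Kernel

Assume (1.1), so that $\bar\Phi(\epsilon+O(1))=l^{-\theta+o(1)}$. If $\tau=\infty$, read $\tau$ as $2$ in exponents.

**Lemma 6** *Suppose $\theta+\tau>1$. For each small $\kappa>0$ there is $c>0$ such that, w.h.p.,*

$$N\ge\min\{cl,\ l^{\tau-\kappa},\ l^{2-2\theta-\kappa}\}.$$

*If $\tau>1$, then w.h.p. no support vector is bounded.*

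**Proof.** If a support vector is bounded, (3.3) gives $C/l\le\exp(BN^{1/d}L)$, so $N\ge l^{\tau-\kappa}$. This is impossible when $\tau>1$ and $\kappa$ is small.

Otherwise all points are in the tube. Suppose that $N<N_0=\min\{cl,l^{2-2\theta-\kappa}\}$. By (3.3) and Lemma 1, $\Delta$ is within $e^{-n}$ of some $p\in\mathcal P_n$, where $n=\lceil BN_0^{1/d}\rceil$ and $B$ does not depend on $c$. Also $|p(x_i)|\le L$ for all $i$. Put $\kappa'=\kappa/(3d)$. If $c$ is small, Lemma 3 on $\Omega_{1/4}$ and (3.2) give

$$\sup_{\Omega_{1/2}}\|\nabla p\|\le BnLl^{\kappa'}\le l^{(2-2\theta)/d-2\kappa'+o(1)}.\tag{4.1}$$

Divide $\Omega_{1/2}$ into cubes of side comparable to $l^{-(2-2\theta)/d+\kappa'}$. W.h.p. there are $l^{1-\theta+o(1)}$ points with $z_i>\epsilon+1$. They are far fewer than the cubes, so w.h.p. the cubes that they occupy have total volume $l^{-(1-\theta)+d\kappa'+o(1)}$. There are also $l^{1-\theta+o(1)}$ points with $z_i<-\epsilon-1$, and their locations are independent of these cubes. Thus w.h.p. some cube contains a point of each kind.

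We have $\Delta>1$ at the first point and $\Delta<-1$ at the second. Hence $\|\nabla p\|\ge l^{(2-2\theta)/d-\kappa'}/B$ somewhere in that cube, contradicting (4.1). □

To turn many support vectors into a large error, we must show that they cannot crowd into a few cells. Let $F_k\subset\mathcal P_k$ consist of the polynomials whose coefficients are multiples of $2^{-k}(k+1)^{-d}$ and have absolute value at most $2^k$. Then $\log|F_k|\le Bk^{d+1}$.

A *pattern* consists of an integer $n\ge L$, a set $\mathcal A$ of the corresponding cells, and choices of $k_Q\ge1$ and $P_Q\in F_{k_Q}$ for $Q\in\mathcal A$. It defines a function $h(x)=P_Q(n(x-x_Q))$ on these cells. Among the sample points in these cells, let $U$ count those with $|z_i-h(x_i)|\ge\epsilon-1/a$. Let $V$ count those with $|z_i-h(x_i)|\ge\epsilon+2/a$.

**Lemma 7** *There is an absolute constant $\lambda>0$ such that, for fixed $\rho,\delta>0$ and a suitable $B$, w.h.p. every pattern satisfies*

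$$\lambda U\le V+2\delta n^d+B\sum_{Q\in\mathcal A}k_Q^{d+1}.$$

**Proof.** The hazard rate is $O(a)$ on $(-\infty,\epsilon+2/a]$. Hence there is an absolute constant $B_0\ge1$ such that, for every real $t$,

$$P(|z-t|\ge\epsilon-1/a)\le2\bar\Phi(\epsilon-1/a-|t|)\le B_0P(|z-t|\ge\epsilon+2/a).$$

Take $\lambda=1/(6B_0)$ and fix a pattern. If one point contributes to $V$ with probability $v$, independence gives $Ee^{\lambda U-V}\le(1+2\lambda B_0v-v/3)^l=1$.

Choose $B$ so that $\sum_k|F_k|e^{-Bk^{d+1}}\le\delta$. Markov's inequality, summed over all patterns, bounds the failure probability by $\sum_{n\ge L}(1+\delta)^{n^d}e^{-2\delta n^d}=o(1)$. □

We can now prove the main result for the RBF kernel.

**Theorem 1** *Let $K$ be the RBF kernel, and suppose that Assumption 1 and (1.1) hold.*

1. *If $\theta+\tau<1$, then for all $\rho,\kappa>0$, w.h.p.,*
$$\int_{\Omega_\rho}|f-f_0|\le l^{-(1-\theta-\tau)/2+\kappa}.$$
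2. *If $\theta+\tau>1$, there is $\rho>0$ such that for every $q>0$ and some $c>0$, w.h.p.,*
$$\int_{\Omega_\rho}|f-f_0|^q\ge\frac{c\,(\sigma+\epsilon)^q}{\log^{d+1}(2+\epsilon/\sigma)}.$$
3. *If $\theta+\tau>1$, then $\log N/\log l$ converges in probability to $\mu=\min\{\tau,2-2\theta,1\}$.*

**Proof.** *Part 1.* By (2.3), $\log\|w\|\le l^{\tau/d+o(1)}$. Take a small $\kappa'>0$ and $n=\lceil l^{\tau/d+\kappa'}\rceil$. By Lemma 1, $\Delta$ is within $e^{-n}$ of some $p\in\mathcal P_n$.

Put $T=\lceil L\rceil$. Let $t_i$ be $p(x_i)$ clipped to $[-T,T]$ and rounded down to a multiple of $1/l$. Write $\xi_i(t)=\psi(z_i-t)-\psi(z_i)$. Since $T\ge\epsilon+\max|z_i|$ and $C\ge l$, (2.3) gives

$$\sum\xi_i(t_i)+\sum(|p(x_i)|-T)_+\le B.\tag{4.2}$$

Let $m(t)=E\xi_i(t)$ and $v(t)=P(|z-t|>\epsilon)$. Both functions are even, and $v$ increases on $[0,\infty)$. For $0\le t\le T$ we have $\bar\Phi(\epsilon+t)\le e^{-t/2}\bar\Phi(\epsilon-t)$, so

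$$m'(t)=\bar\Phi(\epsilon-t)-\bar\Phi(\epsilon+t)\ge c\,t\,v(t)/T.$$

Integrating gives $m(t)\ge(c/T)\,t\int_0^tv$. The Cauchy-Schwarz inequality gives $E\xi_i(t)^2\le t\int_0^tv$. Hence

$$m(t)\ge(c/T)\max\{E\xi_i(t)^2,\ v(0)t^2\},\qquad |t|\le T.\tag{4.3}$$

Given the inputs, the vector $(t_i)$ is determined by the position of $p$ relative to at most $l^3$ hyperplanes in $\mathcal P_n$. It therefore has at most $\exp(Bn^dL)$ possible values. By (4.3) and Bernstein's inequality for independent sums, w.h.p. all these values satisfy $\sum\xi_i(t_i)\ge\frac12\sum m(t_i)-Bn^dL^2$. With (4.2), (4.3) and $v(0)=l^{-\theta+o(1)}$, we obtain

$$\frac1l\sum|p(x_i)|\le l^{-(1-\theta-\tau-d\kappa')/2+o(1)}.\tag{4.4}$$

Subdivide the cells into cubes of side $h\asymp(L/l)^{1/d}$, large enough that w.h.p. each contains a sample point. Cauchy's estimate gives $\|\nabla p\|\le BnA_Q$ on a cell $Q$. By Lemma 4,

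$$\int_{\Omega_{2\rho}}|p|\le\frac{BL}l\sum|p(x_i)|+Bhn\int_{\Omega_\rho}|p|.$$

Here $hn\le l^{-c}$. Apply this inequality a sufficiently large fixed number of times, halving $\rho$ each time. Lemma 3 and (4.4) bound the last integral by $Bl^2$, so its contribution is negligible. Part 1 now follows from (4.4).

*Part 2.* We first assume that either $\theta>0$, or $\theta=0$ and ϵ exceeds a large constant $\epsilon_0$.

By Lemmas 1, 2 and 6, $\Delta$ is within $e^{-n}$ of some $p\in\mathcal P_n$, where

$$n=\lceil B_1N^{1/d}\rceil\ge l^c,\qquad N\ge c_1n^d.$$

Let $\delta>0$ be small in terms of $c_1$, $d$ and $\lambda$. The constants $\epsilon_0$ and $\rho$ will be chosen after $\delta$.

We begin by showing that most support vectors are free and have moderate noise. If $\theta>0$, then $\mu>1-\theta$, and we choose $\eta\in(0,1/2]$ with $(1-\eta)^2\theta>1-\mu$. If $\theta=0$, we take $\eta=1/2$. We may assume $\eta\epsilon\ge2$. Put

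$$W=\#\{i:|z_i|>(1-\eta)\epsilon\}+\sum\psi(z_i)+\|f_0\|^2.$$

Then $W\le\delta N$ w.h.p. For $\theta>0$, this follows from Lemma 6 and $EW\le l^{1-(1-\eta)^2\theta+o(1)}$. For $\theta=0$, it follows from $N\ge cl$ and the law of large numbers, if $\epsilon_0$ is large.

Since $\sum\beta_i\Delta(x_i)=\langle w,w-f_0\rangle\ge-\|f_0\|^2$, (2.2) gives

$$\sum|\beta_i|(\epsilon-|z_i|)_+\le\frac Cl\sum\psi(z_i)+\|f_0\|^2$$

for finite $C$. So at most $W$ support vectors are bounded or have $|z_i|>(1-\eta)\epsilon$. The same conclusion is immediate for $C=\infty$.

Next we exclude the boundary. We may assume $\int_{\Omega_{1/2}}|\Delta|^q\le a^q$, as otherwise there is nothing to prove. Then (3.1) gives $\sup_\Omega|p|\le e^{B_2n}$, where $B_2$ depends only on $d$. Put $k=\lceil\delta n\rceil$. On the slab where the first coordinate exceeds $1-2\rho$, expand $p$ in that coordinate about $1$, up to degree $k-1$. By (3.2) the error is at most

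$$e^{B_2n}(2\rho n^2)^k/(k!)^2\le e^{B_2n}(2e^2\rho/\delta^2)^k\le e^{-n}$$

if $\rho$ is small. The expansion lies in a space of dimension at most $2\delta n^d$. Apply Lemma 5 to all possible $n$ and all $2d$ slabs. At most $8d\delta n^d\le N/4$ free support vectors lie outside $\Omega_{2\rho}$.

Thus at least $N/2$ free support vectors lie in $\Omega_{2\rho}$ and have $|z_i|\le(1-\eta)\epsilon$. At each of them $|\Delta(x_i)|\ge\eta\epsilon$. They therefore lie in cells of $\mathcal A=\{Q:A_Q\ge\eta\epsilon/2\}$.

For $Q\in\mathcal A$, put $k_Q=\lceil\log_2(4aA_Q)\rceil$. In the variable $n(x-x_Q)$, the Taylor polynomial of $p$ of degree $k_Q$ has coefficients at most $A_Q$. Its error on $Q$ is at most $A_Q2^{-k_Q}\le1/(4a)$. Rounding the coefficients gives a pattern with $|h-\Delta|\le1/a$ on its cells.

This pattern has $U\ge N/2$. Every point counted by $V$ is a bounded support vector, so $V\le\delta N$. As $\delta$ is small, Lemma 7 yields $\sum_{\mathcal A}k_Q^{d+1}\ge cn^d$. On $\mathcal A$ we have $A_Q/a\ge\eta/4$, and hence

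$$k_Q^{d+1}\le B(A_Q/a)^q\log^{d+1}(1+a).$$

Lemma 4 now gives the required bound for $p$, and therefore for $\Delta$.

It remains to treat $\theta=0$ and $\epsilon\le\epsilon_0$. Here $\tau>1$, so all points lie in the tube. Take $n=\lceil B_1l^{1/d}\rceil$. Each cell contains a point with $z_i>\epsilon_0+1$ with probability at least $c$. By the bounded differences inequality, w.h.p. at least $cn^d/2$ cells contain one. These cells have $A_Q\ge1/2$, and Lemma 4 again gives the result.

*Part 3.* Lemma 6 gives the lower bound. For the upper bound we may assume $\mu<1$, so that $\theta>0$. By (2.3), $\log\|w\|\le l^{\tau/d+o(1)}$ when $\tau$ is finite.

Put $t=l^{-(2-2\theta)/d-\kappa}$. Since $P(|z_i-z_j|>2\epsilon-2)=l^{-2\theta+o(1)}$, w.h.p. no such pair has $\|x_i-x_j\|\le t$. The function

$$h(x)=\max_i\big(z_i-\epsilon+1-(L/t)\|x-x_i\|\big)$$

then satisfies $|h(x_i)-z_i|\le\epsilon-1$ for every $i$. By Jackson's theorem, $e^{\gamma\|x\|^2}h$ is within one of a polynomial $P$ of degree at most $BL/t$ on $\Omega$. The tube around $f_0+e^{-\gamma\|x\|^2}P$ contains the data, so Lemma 1 gives $\log\|w\|\le l^{(2-2\theta)/d+2\kappa}$.

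By these two norm bounds, $\Delta$ is within $l^{-10}$ of a polynomial of degree at most $l^{\mu/d+3\kappa}$. Lemma 5 bounds the number of free support vectors by $Bl^{\mu+3d\kappa}$. At most $\delta N$ support vectors are bounded, and $\kappa$ is arbitrary. □

For $C=\infty$ and $1/2<\theta<1$, part 3 says that the number of support vectors is the square of the number of points with $\sigma|z_i|>\epsilon$, up to a factor $l^{o(1)}$. The next theorem shows that the restriction $\theta<1$ in part 2 is necessary.

**Theorem 2** *Let $K$ be the RBF kernel, let Assumption 1 hold, and let $\epsilon=\sigma\sqrt{2\log l}$. Then $\sup_{C\ge\sigma l}\sup_\Omega|f-f_0|\to0$ in probability.*

**Proof.** W.h.p. $\max|z_i|\le\epsilon$. Comparison with $f_0$ then gives $\|w\|\le\|f_0\|$ and $\sum\psi(z_i-\Delta(x_i))\le\|f_0\|^2/2$ for all $C\ge l$. In particular, $\Delta$ has a bounded Lipschitz constant.

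Fix $\eta>0$ and a partition of $\Omega$ into cubes on which $\Delta$ varies by at most $\eta$. In each cube, the number of points with $z_i>\epsilon-\eta$ tends to infinity in probability, as does the number with $z_i<-\epsilon+\eta$. If $|\Delta|>3\eta$ somewhere, every point in one of these groups has loss at least $\eta$. This contradicts the bound on the total loss. □

## 5 When the Kernel Has Finite Smoothness

Now let $K$ be the Matérn kernel whose space is $H=H^s(R^d)$, for a real $s>d/2$. Its norm is $\|v\|=\|\Lambda v\|_2$, where $\Lambda$ has Fourier multiplier $\langle\xi\rangle^s=(1+\|\xi\|^2)^{s/2}$. The Laplace kernel corresponds to $s=(d+1)/2$. We assume $\epsilon^2\le2\theta L$ for a fixed $\theta<1$. Write $D(x,t)$ for the ball with center $x$ and radius $t$. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $D(0,1)$ and supported in $D(0,2)$.

We need three standard estimates. Suppose that $v\in H$ is supported in $D(x,t)$, with $t\le1$. Poincaré's inequality gives $\|v\|_2\le Bt^s\|v\|$, and hence $\|v\|_1\le Bt^{s+d/2}\|v\|$. If $|v|\le\eta$ on a $2\delta t$-dense subset of the ball, and $\delta$ is small, the sampling inequality (Arcangéli et al. 2007) gives

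$$\|v\|_2\le B\big((\delta t)^s\|v\|+t^{d/2}\eta\big),\tag{5.1}$$

with $B$ independent of $\delta$.

Away from the origin, the convolution kernel of $\Lambda^2$ is bounded by $B\|\cdot\|^{-d-2s}$ (Stein 1993, Chapter VI). So, if $\phi\in H$ vanishes on $D(x,t')$ and $t'\ge3t/2$, then

$$|\langle\phi,v\rangle|\le B(t/t')^{s+d/2}\,t'^{-s}\|\phi\|_2\|v\|.\tag{5.2}$$

Finally, for any $v\in H$, any $\kappa>0$ and $\tilde\chi=\chi((\cdot-x)/t)$,

$$\|\Lambda(\tilde\chi v)-\tilde\chi\Lambda v\|_2\le\kappa\|v\|+B_\kappa t^{-s}\|v\|_2.\tag{5.3}$$

This follows from Young's inequality and $|\langle\xi+\zeta\rangle^s-\langle\xi\rangle^s|\le\kappa\langle\xi\rangle^s+B_\kappa\|\zeta\|^s$.

We now build a function whose tube contains the data. Comparison with a sum of bumps was used for interpolation by Rakhlin and Zhai (2019). Here the radii must also depend on the noise.

Call $i$ an *outlier* if $|z_i|>\epsilon$, positive or negative according to the sign of $z_i$. Put

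$$M=2l\bar\Phi(\epsilon)\ge l^c,\qquad r=M^{-1/d},\qquad h_i=\operatorname{sign}(z_i)\psi(z_i).$$

The *rivals* of an outlier $i$ are the indices $j\ne i$ with $|z_j|>\epsilon-|h_i|$. Let $r_i$ be the smaller of $r$ and half the distance from $x_i$ to its nearest rival. Define

$$g_i=h_i\,\chi(2(\cdot-x_i)/r_i),\qquad e_i=|h_i|\,r_i^{d/2-s}.$$

Then $\|g_i\|\le Be_i$ and $\|g_i\|_2\le Br_i^se_i$. Any two outliers are rivals, so the bumps do not overlap. Every other sample point in the support of $g_i$ has $|z_j|+|h_i|\le\epsilon$. Hence the tube around $f_0+\sum g_i$ contains all the data, with the outliers on its edge.

Fix $x\in\Omega_\rho$ and a number $\omega$ with $\max\{d,s-d/2\}<\omega<s+d/2$. Call an outlier *large* if $|h_i|>b_0/a$, where $b_0\ge2$ is a constant. For a small constant $\delta$, let $\Gamma$ be the least positive integer with the following properties.

(a) $\sum_ie_i\big(r/(r+\|x_i-x\|)\big)^\omega\le\Gamma r^{d/2-s}/a$.

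(b) $\sum_{x_i\in D(x,t)}|h_i|\le\Gamma Mt^d/a$ for all $t\ge r$.

(c) Let $\Gamma r\le t\le\rho$, and let $D\subset D(x,t)$ be any ball of radius $\delta t$. For either sign, the outliers of that sign in the concentric ball $\frac12D$ outnumber the large outliers in $D$ by at least $c_0M(\delta t)^d$.

**Lemma 8** *There are constants $b_0,c_0,q_0>0$, independent of $\delta$, such that $P(\Gamma>k)\le Bk^{-q_0}$ for all $k\ge1$, uniformly in $x\in\Omega_\rho$.*

**Proof.** Choose $q_0\le1$ with $d/\omega<q_0<d/(s-d/2)$, and put $\alpha=q_0(s-d/2)/d<1$. Given that $i$ is an outlier, $U=\bar\Phi(|z_i|)/\bar\Phi(\epsilon)$ is uniform on $(0,1)$, and $a|h_i|\le B\log(1/U)$. Log-concavity gives $\bar\Phi(\epsilon-|h_i|)\le\bar\Phi(\epsilon)/U$. Therefore

$$P(r_i<vr\mid x_i,z_i)\le Bv^d/U,\qquad 0<v\le1.$$

It follows that

$$E\big[(ar^{s-d/2}e_i)^{q_0}\mid x_i,\ i\text{ is an outlier}\big]\le B\int_0^1\log^{q_0}(1/u)\,u^{-\alpha}\,du\le B.$$

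Divide the sum in (a) by $r^{d/2-s}/a$. As $q_0\le1$ and $q_0\omega>d$, its moment of order $q_0$ is at most

$$BM\int_{R^d}\big(r/(r+\|x'\|)\big)^{q_0\omega}dx'\le B.$$

So (a) fails for $\Gamma=k$ with probability at most $Bk^{-q_0}$.

The sum in (b), multiplied by $a$, has mean and variance at most $BMt^d$. Chebyshev's inequality at the radii $2^jr$ bounds the probability that (b) fails by $Bk^{-2}$.

The probability that an outlier is large is at most $e^{-cb_0}$. For large $b_0$, the expected counts in (c) therefore differ by as large a factor as we wish. On each dyadic range of $t$, it suffices to check a bounded number of fixed balls, of radius comparable to $\delta t$, that lie inside the balls $\frac12D$ or contain the balls $D$. Chebyshev's inequality gives failure probability $B/(Mt^d)$ on that range. The sum over $t\ge kr$ is at most $Bk^{-d}$. □

The relevant length scale depends on $C$. Put

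$$r_*=\max\{r,\ (aCM/l)^{-1/(2s)}\}\le l^{-c}.$$

Let $g=f_0+\sum g_i$ if $r_*=r$, and $g=f_0$ otherwise. Fix a smooth, compactly supported function $\mathbf 1$ that equals one on $\Omega$, and put $u=w+b\mathbf 1-g\in H$. Thus $u=f-g$ on $\Omega$.

We estimate $u$ by iterating a local energy inequality down to a random scale. This strategy is familiar in stochastic homogenization (Armstrong and Smart 2016).

**Lemma 9** *If $\delta$ is sufficiently small, then $|u(x)|\le B\Gamma^B/a$ for all $C\in[l,\infty]$, with constants independent of $C$. Moreover, there is $\alpha>0$ such that, if $\Gamma\le k$ for a fixed $k$ and $l$ is large, then*

$$|u(x')-u(x)|\le B_k(\|x'-x\|/r_*)^\alpha/a\qquad\text{for }\|x'-x\|\le r_* .$$

**Proof.** Define

$$T(t)=\Gamma r_*^{d/2-s}(t/r_*)^\omega/a .$$

For $t\ge r_*$ we have $T(t)\ge\max\{L,t^{d/2-s}/a\}$.

If $r_*=r$, the tube around $g$ contains the data, so (2.1) gives $\beta_iu(x_i)\le0$. Otherwise (2.2) gives $\beta_iu(x_i)\le(C/l)|h_i|$, and $CM/l=r_*^{-2s}/a$. By (b), in both cases

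$$\sum_{x_i\in D(x,t)}(\beta_iu(x_i))_+\le T(t)^2,\qquad t\ge r_*.\tag{5.4}$$

We also have the global bound

$$\|w\|+|b|+\|u\|\le BT(1).\tag{5.5}$$

For $w$, this follows from $\|w\|\le\|g\|$ and (a) in the first case, and from (2.3) and (b) in the second. For $b$, optimality gives $|b|\le\max|y_i|+\epsilon+B\|w\|$.

Choose $R=B_2\Gamma^{B_3}r_*$, where $B_3=\max\{1,(s+d/2-\omega)^{-1}\}$ and $B_2\ge1$ is fixed last. If $R>\rho/2$, then $1/r_*\le B\Gamma^B$, and (5.5) proves the first assertion.

Otherwise put $R_j=4^jR$, and let $J$ be the largest index with $2R_J\le\rho$. Write

$$\chi_j=\chi((\cdot-x)/R_j),\qquad u_j=\chi_ju,\qquad T_j=T(R_j).$$

We prove by downward induction that

$$\|u_j\|\le B_1T_j,\qquad \|u_j\|_2\le B_0R_j^sT_j.\tag{5.6}$$

Here $B_0$ depends only on $b_0$ and the constant in (5.1). The other constants are chosen in the order $\kappa,B_1,\delta,B_2$. During the induction, an unmarked $B$ does not depend on these four.

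Let $j<J$, and suppose that (5.6) holds for all larger indices. We claim that every $v\in H$ supported in $D(x,2R_j)$ satisfies

$$|\langle w-u_{j+1},v\rangle|\le BT_j\|v\|.\tag{5.7}$$

To see this, write

$$w-u_{j+1}=\sum_{k=j+2}^J(1-\chi_{k-1})u_k+(1-\chi_J)u-b\mathbf 1+g.$$

By (5.2) and (5.6), the $k$th term contributes at most $B4^{-(k-j)(s+d/2-\omega)}T_j\|v\|$, and these bounds are summable. The next two terms contribute at most $BR_j^{s+d/2}T(1)\|v\|\le BT_j\|v\|$, by (5.2), (5.5) and $|\langle\mathbf 1,v\rangle|\le B\|v\|_1$. The function $f_0$ contributes at most $B\|v\|$. When bumps are present, each contributes at most

$$Be_i\big(R_j/(R_j+\|x_i-x\|)\big)^\omega\|v\|.$$

This uses (5.2) if $\|x_i-x\|\ge4R_j$, and the Cauchy-Schwarz inequality otherwise. By (a), the sum over the bumps is at most $BT_j\|v\|$. This proves (5.7).

Now take $v=\chi_ju_j$. Since $u_j=\chi_ju_{j+1}$, we can write

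$$\Lambda u_j=\chi_j\Lambda u_{j+1}+E_1,\qquad \Lambda v=\chi_j\Lambda u_j+E_2.$$

Let $\kappa\le1$ and $B_1\ge\max\{1,B_\kappa/\kappa\}$. Apply (5.3) first to $u_{j+1}$ and then to $u_j$, using $\|u_j\|_2\le\|u_{j+1}\|_2$. This gives

$$\|E_1\|_2+\|E_2\|_2\le B\kappa B_1T_j,\qquad \|u_j\|+\|v\|\le BB_1T_j.$$

Hence $\langle u_{j+1},v\rangle\ge\|u_j\|^2-B\kappa B_1^2T_j^2$. On the other hand, (5.4) gives

$$\langle w,v\rangle=\sum\beta_i\chi_j(x_i)^2u(x_i)\le BT_j^2.$$

With (5.7), we obtain $\|u_j\|^2\le B(\kappa B_1^2+B_1)T_j^2$. This is the first inequality in (5.6) when $\kappa$ is small and $B_1$ is large. For $j=J$, that inequality follows directly from (5.5).

For the second inequality, take $\delta$ with $\delta^sB_1\le1$. Let $D\subset D(x,2R_j)$ be a ball of radius $2\delta R_j$. Let $\phi$ be a rescaled copy of $\chi$, supported in $D$ and equal to one on $\frac12D$. By (5.7), or by (5.5) when $j=J$,

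$$|\langle w,\phi\rangle|\le B_\delta B_1T_jR_j^{d/2-s}.\tag{5.8}$$

Suppose that $u<-b_0/a$ throughout $D$. Then every positive outlier in $D$ is above the tube. This is impossible if $C=\infty$, and otherwise each such outlier has $\beta_i=C/l$. If $r_*=r$, no point in $D$ has $\beta_i<0$. If $r_*>r$, (2.1) shows that only large outliers can have $\beta_i<0$. By (c),

$$\langle w,\phi\rangle=\sum\beta_i\phi(x_i)\ge c_\delta(CM/l)R_j^d\ge c_\delta r_*^{-2s}R_j^d/a.$$

Comparison with (5.8) gives $(R_j/r_*)^{s+d/2-\omega}\le B_\delta B_1\Gamma/c_\delta$, which is false if $B_2$ is large. The case $u>b_0/a$ is symmetric.

Thus every such ball contains a point where $|u|\le b_0/a$. By (5.1),

$$\|u_j\|_2\le B\big(\delta^sB_1R_j^sT_j+b_0R_j^{d/2}/a\big)\le B_0R_j^sT_j.$$

This completes the induction.

At $j=0$, (5.6) shows that $u_0(x+R\,\cdot)$ has $H^s$ norm at most $BR^{s-d/2}T_0\le B\Gamma^B/a$. Both assertions follow from the Sobolev embedding with $0<\alpha<\min\{1,s-d/2\}$. For the second, note that $R\le\rho/2$ when $\Gamma\le k$ and $l$ is large. □

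**Theorem 3** *Let $K$ be a Matérn kernel of any order $s>d/2$. Suppose that Assumption 1 holds and that $\epsilon^2\le2\theta\sigma^2\log l$ for a fixed $\theta<1$. Put*

$$\mathcal E(x)=\sup_{\sigma l\le C\le\infty}|f(x)-f_0(x)|,\qquad \eta_l=\frac{\sigma^2}{\sigma+\epsilon}.$$

1. *At every interior point $x$, $\mathcal E(x)=O_P(\eta_l)$. There is also $q>0$ such that $\int_{\Omega_\rho}\mathcal E^q=O_P(\eta_l^q)$ for every $\rho>0$.*
2. *At every interior point $x$, the solution with $C=\infty$ satisfies $\liminf P(|f(x)-f_0(x)|\ge\eta_l/2)>0$.*

*Hence $\mathcal E(x)\to0$ in probability if and only if $\epsilon/\sigma\to\infty$.*

**Proof.** At most one bump is nonzero at $x$, and (a) bounds its height by $B\Gamma/a$. Lemma 9 therefore gives $\mathcal E(x)\le B\Gamma^B/a$, with an exponent that depends only on $s$, $d$ and $\omega$. The variable $\Gamma$ does not depend on $C$. By Lemma 8, it has a moment of positive order that is bounded uniformly over $\Omega_\rho$. Markov's inequality and Fubini's theorem give part 1.

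For part 2, let $G_i$ be the event that the sample without point $i$ has $\Gamma\le k$ and has no point in $D(x,r/k)$ with $|z_j|>\epsilon-2/a$. Since $P(|z|>\epsilon-2/a)\le BM/l$, a large fixed $k$ gives $P(G_i)\ge1/2$.

For $0<v\le1/(8k)$, let $G_i'$ be the event that $x_i\in D(x,vr)$ and $1/a\le z_i-\epsilon\le2/a$. It is independent of $G_i$ and has probability at least $cv^d/l$. The events $G_i\cap G_i'$ are disjoint, so their union has probability at least $cv^d/2$.

On $G_i\cap G_i'$ we have $r_i\ge r/(4k)$, and restoring point $i$ shrinks the other radii by a factor of at most $4k$. The restored outlier is not large. Thus $\Gamma$ for the full sample is bounded in terms of $k$ alone, independently of $v$.

We have $g_i(x)=h_i\ge1/a$. Also $u(x_i)\ge0$, because $C=\infty$. Lemma 9 now gives

$$\Delta(x)=h_i+u(x)\ge(1-B_kv^\alpha)/a\ge1/(2a)$$

when $v$ is a sufficiently small constant. □

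## 6 Conclusions and Discussions

Under Gaussian noise, the width needed to prevent overfitting depends on the kernel as well as on the targets. For Matérn kernels, any diverging $\epsilon/\sigma$ in the range of Theorem 3 protects the fit for all $C\ge\sigma l$ at once. For the RBF kernel, no width below a fixed fraction of $\sigma\sqrt{2\log l}$ does so. When $\tau<1$, the constraint on ϵ is in fact an upper bound, with threshold $\epsilon^2\approx2(1-\tau)\sigma^2\log l$.

Our results concern exact solutions. The RBF overfitting regime requires $\log C$ to grow like a power of $l$, so a solver with limited precision may never reach it. We have not treated the critical line $\theta+\tau=1$, Matérn fits at the boundary of the domain, or other noise distributions. It would also be interesting to know whether the logarithm in part 2 of Theorem 1 can be removed.
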